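# Short Proofs for Quasi-Experimental Shift-Share Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borusyak, Hull, and Jaravel (2022) show that the shift-share instrumental variable estimator is consistent when the shocks are quasi-randomly assigned, numerous, and weakly dependent, given a first stage and regularity conditions on moments and controls. I derive this theorem from one identity and two applications of the Cauchy–Schwarz inequality. One argument covers uncorrelated, clustered, and serially correlated shocks, allows a growing number of controls, and omits one of the original hypotheses. The same identity gives a short proof that their shock-level standard errors are valid for independent shocks, none of them dominant, with a fixed number of controls. That proof makes explicit two conditions implicit in the original: fourth moments are bounded given the shares and weights, and the normalized variance does not vanish. Neither can be dropped.

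## 1 Introduction

A shift-share instrument assigns to each observation a weighted sum of common shocks, with weights measuring its exposure to them. Borusyak, Hull, and Jaravel (2022; hereafter BHJ) justify such instruments by treating the shocks as the source of randomness. Their main theorem says that the shift-share instrumental variable (SSIV) estimator is then consistent even if exposure is endogenous, given many weakly dependent shocks, a first stage, and regularity conditions. The theorem consists of their Proposition 4, its special case Proposition 3, and its extensions to their Assumptions 5 and 6. Their Proposition 5 supplies standard errors under stronger assumptions. All numbering refers to the December 2020 version of their paper.

This paper gives short, self-contained proofs of both results. For consistency, I split the estimation error into two shock-level inner products. One is controlled by the mean squared covariance between two randomly chosen shocks. The other is controlled by the length of the residual's projection on the controls. With uncorrelated shocks and no controls, BHJ's Chebyshev argument is already brief, so the gain is in the full theorem. There, one bound replaces their three variance calculations, and the projection bound removes a hypothesis while closing a gap that arises with many controls.

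For inference, I use the fact that the residualized error is fixed under BHJ's conditioning. The numerator of the *t*-statistic is therefore exactly a sum of conditionally independent terms. Its denominator is a norm, so estimation error can be removed by the triangle and Hölder inequalities. BHJ's proof takes a limit theorem, a moment lemma, and a variance convergence result from Adão, Kolesár, and Morales (2019). The proof here needs only Lyapunov's central limit theorem and elementary inequalities.

Several ingredients come from earlier work. The shock-level representation is BHJ's, and exposure-robust inference originates with Adão et al. (2019). Borusyak and Hull (2023) obtain consistency of recentered instruments from a vanishing average covariance across observations, and my first bound is a shock-level relative of theirs. Holding covariate-adjusted residuals fixed is a familiar device in randomization inference (Rosenbaum 2002). Gao and Xu (2026, Section 2.3) use it in a short SSIV consistency argument and also establish valid inference. Their Theorem 2.1 assumes independent homoskedastic shocks and conditions on a fixed number of controls, so it does not contain BHJ's results. Alvarez, Ferman, and Oliveira (2022) use one fourth-moment sum to handle both the numerator and the denominator of a simulated shift-share statistic, as I do for the actual one.

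Section 2 describes the setting and the basic identity. Section 3 proves consistency, Section 4 treats inference, and Section 5 concludes.

## 2 Setting and Motivation

### 2.1 The Estimator

Observations $\ell=1,\dots,L$ have weights $e_\ell>0$ that sum to one, and satisfy

$$y_\ell=\beta x_\ell+\epsilon_\ell,\qquad \epsilon_\ell=w_\ell'\gamma+\varepsilon_\ell ,$$

where $\gamma$ is the coefficient of the weighted population projection of $\epsilon_\ell$ on the controls $w_\ell$. The instrument is $z_\ell=\sum_{n=1}^N s_{\ell n}g_n$, with shocks $g_n$ and shares $s_{\ell n}\ge0$. I require $\sum_n s_{\ell n}\le1$, which includes BHJ's baseline case of equality.

Each shock has a vector of observables $q_n$ containing a constant. Throughout, **the controls $w_\ell$ include $\sum_n s_{\ell n}q_n$**. If the shares sum to one and $q_n=1$, this just means that there is an intercept.

Let $v^\perp_\ell$ be the residual from the $e_\ell$-weighted sample regression of a variable $v_\ell$ on $w_\ell$. The SSIV estimator is

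$$\hat\beta=\hat\pi^{-1}\sum_\ell e_\ell z_\ell y_\ell^\perp,\qquad \hat\pi=\sum_\ell e_\ell z_\ell x^\perp_\ell .$$

Limits are taken as $L\to\infty$ along a sequence of data-generating processes. Shares and weights may be random.

### 2.2 A Shock-Level Identity

Define $s_n=\sum_\ell e_\ell s_{\ell n}$, so that $\sum_n s_n\le 1$, and let $\bar v_n=\sum_\ell e_\ell s_{\ell n}v_\ell/s_n$, with $\bar v_n=0$ if $s_n=0$. The symbol $\bar v^\perp_n$ denotes this average applied to $v^\perp$. For arrays indexed by shocks, write

$$\langle a,d\rangle=\sum_n s_na_nd_n,\qquad \|a\|^2=\langle a,a\rangle .$$

For every variable $v$ and every vector $\lambda$, possibly random,

$$\sum_\ell e_\ell z_\ell v_\ell^\perp=\sum_{\ell,n}e_\ell s_{\ell n}(g_n-q_n'\lambda)v^\perp_\ell=\langle g-q'\lambda,\bar v^\perp\rangle, \tag{1}$$

because $v^\perp$ is orthogonal to $\sum_n s_{\ell n}q_n$. Also, by Jensen's inequality,

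$$\|\bar v\|^2\le\sum_{\ell,n}e_\ell s_{\ell n}v_\ell^2\le\sum_\ell e_\ell v_\ell^2. \tag{2}$$

Identity (1) contains BHJ's equivalence result. Let $\hat g_n=g_n-q_n'\hat\mu$ be the residual from the $s_n$-weighted regression of $g_n$ on $q_n$.

**Proposition 1** (BHJ). *Regress $\bar y_n^\perp$ on $\bar x_n^\perp$ and $q_n$ with weights $s_n$, using $g_n$ as the instrument for $\bar x^\perp_n$. Whenever this regression is well defined, its coefficient on $\bar x_n^\perp$ is $\hat\beta$ and its residual is $\hat\varepsilon_n=\bar y_n^\perp-\hat\beta\bar x_n^\perp$.*

*Proof.* Partialling out $q_n$ gives the coefficient $\langle\hat g,\bar y^\perp\rangle/\langle\hat g,\bar x^\perp\rangle$, which is $\hat\beta$ by (1) with $\lambda=\hat\mu$. Since (1) holds for all $\lambda$, both $\bar y^\perp$ and $\bar x^\perp$ are orthogonal to $q$. The coefficient on $q_n$ is therefore zero. ∎

## 3 Consistency with Quasi-Random Shocks

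Let $\mathcal F$ be the $\sigma$-field generated by $\{\bar\varepsilon_n,q_n,s_n\}_n$.

**Assumption 1** (*Quasi-random shocks*): $\mathbb E[g_n\mid\mathcal F]=q_n'\mu$ for all $n$.

Write $\tilde g_n=g_n-q_n'\mu$ and $\Sigma_{nm}=\mathbb E[\tilde g_n\tilde g_m\mid\mathcal F]$.

**Assumption 2** (*Many weakly dependent shocks*): One of the following holds.

- (a) The shocks are partitioned into clusters $c$, with $\Sigma_{nm}=0$ across clusters and $\mathbb E[\sum_c s_c^2]\to0$, where $s_c=\sum_{n\in c}s_n$.
- (b) $|\Sigma_{nm}|\le B_Lf(|n-m|)$ for a fixed summable $f\ge0$ and numbers $B_L\ge0$ with $B_L\mathbb E[\sum_n s_n^2]\to0$.

**Assumption 3** (*Regularity*): For a fixed $B$ and all $n$, $\Sigma_{nn}\le B$ and $\mathbb E[\bar\varepsilon_n^2\mid s_1,\dots,s_N]\le B$. The vector $b=\sum_\ell e_\ell w_\ell\varepsilon_\ell$ and the matrix $M=(\sum_\ell e_\ell w_\ell w_\ell')^{-1}$ satisfy $\sum_j|b_j|=o_p(1)$ and $\max_{j,k}|M_{jk}|=O_p(1)$.

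Assumption 1 is BHJ's Assumption 3. Assumption 2(a) is their Assumption 5, and with singleton clusters it is their Assumption 4. Assumption 2(b) is their Assumption 6. Assumption 3 is their B1 and B2 without the requirement $\max|\sum_\ell e_\ell w_\ell z_\ell|=O_p(1)$. The controls may grow in number and need not be $\mathcal F$-measurable.

I use Markov's inequality in the following form: a nonnegative $X$ is $o_p(1)$, or $O_p(1)$, whenever its conditional mean is. This holds because $\Pr(X>t)\le\mathbb E[\min\{1,\mathbb E[X\mid\mathcal F]/t\}]$, for any conditioning $\sigma$-field.

**Proposition 2** (BHJ's consistency theorem). *Under Assumptions 1–3, if $\hat\pi\xrightarrow{p}\pi\ne0$, then $\hat\beta\xrightarrow{p}\beta$.*

*Proof.* Let $h_\ell=w_\ell'Mb$, so that $\varepsilon^\perp=\varepsilon-h$ and $\sum_\ell e_\ell h_\ell^2=b'Mb$. By (1) with $\lambda=\mu$,

$$\hat\pi(\hat\beta-\beta)=\langle\tilde g,\bar\varepsilon^\perp\rangle=\langle\tilde g,\bar\varepsilon\rangle-\langle\tilde g,\bar h\rangle. \tag{3}$$

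Put $D^2=\sum_{n,m}s_ns_m\Sigma_{nm}^2$. Cauchy–Schwarz over pairs $(n,m)$ gives

$$\mathbb E[\langle\tilde g,\bar\varepsilon\rangle^2\mid\mathcal F]=\sum_{n,m}s_ns_m\Sigma_{nm}\bar\varepsilon_n\bar\varepsilon_m\le \|\bar\varepsilon\|^2D, \tag{4}$$

and Cauchy–Schwarz over $n$, followed by (2), gives

$$\langle\tilde g,\bar h\rangle^2\le\|\tilde g\|^2\,b'Mb\le\|\tilde g\|^2\max_{j,k}|M_{jk}|\Big(\sum_j|b_j|\Big)^2. \tag{5}$$

Both $\|\bar\varepsilon\|^2$ and $\|\tilde g\|^2$ have mean at most $B$. Hence both terms in (3) are $o_p(1)$ if $D=o_p(1)$. Using $|\Sigma_{nm}|\le B$, and in case (b) also $s_ns_m\le(s_n^2+s_m^2)/2$,

$$D^2\le B^2\sum_c s_c^2\ \ \text{in case (a)},\qquad D^2\le BB_L\sum_n s_n^2\sum_{r\in\mathbb Z}f(|r|)\ \ \text{in case (b)}.$$

Each bound has mean tending to zero. ∎

Assumption 2 enters only through $D\xrightarrow{p}0$, which says that two shocks drawn with weights $s_n$ typically have a small covariance. BHJ's three dependence assumptions are three ways to verify this one condition.

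Bound (5) is what accommodates many controls. BHJ instead infer $d'Mb\xrightarrow{p}0$, for $d=\sum_\ell e_\ell w_\ell z_\ell$, from entrywise bounds on $d$ and $M$ and from $\sum_j|b_j|=o_p(1)$. These bounds alone do not suffice when the number of controls $K$ grows. For example, $d=(1,\dots,1)'$, $M=I+dd'$, and $b=(1/K,0,\dots,0)'$ give $d'Mb=1+1/K$. Since (5) involves neither $d$ nor a factor of $K$, their theorem nevertheless holds as stated.

## 4 Shock-Level Inference

The heteroskedasticity-robust standard error from the regression in Proposition 1 is

$$\widehat{se}=|\hat\pi|^{-1}\Big(\sum_n s_n^2\hat\varepsilon_n^2\hat g_n^2\Big)^{1/2}.$$

Put $H=\sum_n s_n^2$ and $p_n=s_n^2/H$. Let $\mathcal S$ be the $\sigma$-field generated by all $e_\ell$ and $s_{\ell n}$. Let $\mathcal I\supseteq\mathcal S$ be any $\sigma$-field for which all $q_n$, $w_\ell$, and $\epsilon_\ell$ are measurable.

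**Assumption 4** (*Independent shocks, none dominant*): Given $\mathcal I$, the $g_n$ are independent, with means $q_n'\mu$ and variances $\tau_n^2$. Moreover, $\max_n p_n\xrightarrow{p}0$.

**Assumption 5** (*Regularity for inference*):

- (i) $\mathbb E[g_n^4\mid\mathcal I]\le B$, and the fourth moments of $\epsilon_\ell$, $x_\ell$, $w_\ell$, and $q_n$ given $\mathcal S$ are uniformly bounded.
- (ii) The matrices $\sum_\ell e_\ell w_\ell w_\ell'$ and $\sum_n s_nq_nq_n'$ have fixed dimensions and positive definite probability limits. The estimate $\hat\gamma=M\sum_\ell e_\ell w_\ell\epsilon_\ell$ satisfies $\hat\gamma-\gamma=o_p(1)$.
- (iii) The normalized variance $V=\sum_n p_n\bar\varepsilon_n^2\tau_n^2$ satisfies $1/V=O_p(1)$.

**Proposition 3** (BHJ's inference theorem). *Under Assumptions 4 and 5, if $\hat\pi\xrightarrow{p}\pi\neq0$, then $(\hat\beta-\beta)/\widehat{se}\xrightarrow{d}\mathcal N(0,1)$.*

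*Proof.* See Appendix B. ∎

Propositions 1 and 3 together give BHJ's Proposition 5, with two points made explicit. First, the moment bounds in their B6 are read conditionally on $\mathcal S$, as the lemma invoked in their proof requires. Second, their proof assumes that $V$, their $r_L\mathcal V_L$, has a probability limit, and studentizing requires that limit to be positive. Appendix A shows that the proposition is false if either point is dropped.

With this reading, their B3–B6 imply Assumptions 4 and 5, taking $\mathcal I$ to be their $\mathcal I_L$. Only the moments of $x_\ell$ and $w_\ell$ need checking. They assume $x_\ell=\sum_n s_{\ell n}\pi_{\ell n}g_n+\eta_\ell$ with bounded $\pi_{\ell n}$, and that $w_\ell$ consists of $\sum_n s_{\ell n}q_n$ and other controls $u_\ell$. Their fourth-moment bounds on $g_n$, $q_n$, $\eta_\ell$, and $u_\ell$ then pass to $x_\ell$ and $w_\ell$ by Minkowski's inequality. The first-stage model has no other role, and $V$ need not converge.

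## 5 Conclusion

BHJ's equivalence, consistency, and inference results all follow from identity (1). Taking $\lambda=\hat\mu$ gives the shock-level regression. Taking $\lambda=\mu$ expresses the estimation error as an inner product with centered shocks. Given a first stage, Cauchy–Schwarz then yields consistency under Assumptions 1–3, and Lyapunov's theorem yields valid confidence intervals under Assumptions 4 and 5.

## Appendix A: The Two Implicit Conditions

These examples explain the form of Assumption 5 and are not used in any proof.

**Vanishing variance.** Let $L=N$, $s_{\ell n}=\mathbf 1[\ell=n]$, $e_\ell=1/N$, and $w_\ell=q_n=1$. Let $x_\ell=g_\ell$ be independent fair signs, and let $\epsilon=(1,1,-1,-1,0,\dots,0)$. Then BHJ's B3–B6 hold and $\hat\pi=1-\hat\mu^2\xrightarrow{p}1$, but $V=4/N$. With $T=g_1+g_2-g_3-g_4$,

$$\hat\beta-\beta=\frac{T}{N\hat\pi},\qquad \hat\varepsilon_n=\epsilon_n-(\hat\beta-\beta)\hat g_n,\qquad \sum_n\hat\varepsilon_n^2\hat g_n^2\xrightarrow{p}4 .$$

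The *t*-statistic is thus $T/2+o_p(1)$. Since $|T|=4$ with probability $1/8$ and $|T|\le2$ otherwise, the nominal 95% interval has limiting coverage $7/8$.

**Unconditional moments.** Now replace observation $n$ by $N^2$ copies with the same treatment and shares. Choose one copy uniformly at random, independently of the shocks, and give it weight $1/(2N)$ and error $2\sqrt N\epsilon_n$. Give the others zero error and equal weights totaling $1/(2N)$. The shock-level errors are multiplied by $\sqrt N$, so $V=4$, and the errors have unconditional fourth moments of at most $16$. The *t*-statistic is unchanged, so coverage again tends to $7/8$.

## Appendix B: Proof of Proposition 3

Lyapunov's theorem (Billingsley 1995, Theorem 27.3) applies to any triangular array whose rows consist of independent mean-zero variables $\xi_n$ with total variance $\sigma^2>0$. It states that $\sum_n\xi_n/\sigma\xrightarrow{d}\mathcal N(0,1)$ if $\sum_n\mathbb E[\xi_n^4]/\sigma^4\to0$. Because this holds for every array, $\Pr(\sum_n\xi_n/\sigma\le t)$ is close to $\Phi(t)$ for every row in which the ratio is small enough. The theorem therefore applies conditionally when the conditional ratio is $o_p(1)$, and bounded convergence removes the conditioning.

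For $k=2,4$, write $\|d\|_k=(\sum_n p_n|d_n|^k)^{1/k}$, noting that the weights are now $p_n$. Products of arrays are entrywise. Put $\tilde g_n=g_n-q_n'\mu$ and

$$a=\bar\varepsilon^\perp=\bar\epsilon^\perp,\qquad \xi_n=\sqrt{p_n}\,a_n\tilde g_n .$$

By (1),

$$\hat\beta-\beta=\frac{\sqrt H}{\hat\pi}\sum_n\xi_n,\qquad \frac{\hat\beta-\beta}{\widehat{se}}=\operatorname{sign}(\hat\pi)\,\frac{\sum_n\xi_n}{\|\hat\varepsilon\hat g\|_2}. \tag{6}$$

**Moments.** Assumption 5(i) gives $\tau_n^4\le B$ and $\mathbb E[\tilde g_n^4\mid\mathcal I]\le16B$. By Jensen's inequality, $\bar\epsilon_n$, $\bar x_n$, and $\bar w_n$ have uniformly bounded fourth moments given $\mathcal S$. As $p$ is $\mathcal S$-measurable, Markov's inequality shows that each of $\tilde g,q,\bar\epsilon,\bar x,\bar w$ has $\|\cdot\|_4=O_p(1)$. So do $a$ and $\bar x^\perp$, because the coefficients from regressing $\epsilon$ and $x$ on $w$ are $O_p(1)$ by Assumption 5(i)–(ii).

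**The independent sum.** The array $a$ is $\mathcal I$-measurable. Given $\mathcal I$, the $\xi_n$ are therefore independent with mean zero, and their sum has standard deviation $\sigma=\|a\tau\|_2=O_p(1)$. Since $\bar\varepsilon-a=\bar w'(\hat\gamma-\gamma)$, the triangle inequality gives $\sigma=\sqrt V+o_p(1)$, so $1/\sigma=O_p(1)$. Moreover,

$$\sum_n\mathbb E[\xi_n^4\mid\mathcal I]\le16B\,\|a\|_4^4\max_n p_n=o_p(1).$$

This verifies Lyapunov's condition. It also bounds the conditional variance of $\sum_n\xi_n^2=\|a\tilde g\|_2^2$, whose conditional mean is $\sigma^2$. Hence

$$\sigma^{-1}\sum_n\xi_n\xrightarrow{d}\mathcal N(0,1),\qquad \|a\tilde g\|_2=\sigma+o_p(1). \tag{7}$$

**Estimation error.** From $H\le\max_n s_n$ we get $H\le\max_n p_n=o_p(1)$, so $\hat\beta-\beta=o_p(1)$ by (6) and (7). Also

$$\hat\mu-\mu=\Big(\sum_n s_nq_nq_n'\Big)^{-1}\sum_n s_nq_n\tilde g_n=o_p(1),$$

because the last sum has second moment $H\|q\tau\|_2^2=o_p(1)$ given $\mathcal I$. The differences $\hat\varepsilon-a=(\beta-\hat\beta)\bar x^\perp$ and $\hat g-\tilde g=q'(\mu-\hat\mu)$ thus have $\|\cdot\|_4=o_p(1)$. By Hölder's inequality,

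$$\|\hat\varepsilon\hat g-a\tilde g\|_2\le\|\hat\varepsilon-a\|_4\|\hat g\|_4+\|a\|_4\|\hat g-\tilde g\|_4=o_p(1).$$

Together with (7) and $1/\sigma=O_p(1)$, this gives $\|\hat\varepsilon\hat g\|_2/\sigma\xrightarrow{p}1$. Since $\operatorname{sign}(\hat\pi)\xrightarrow{p}\operatorname{sign}(\pi)$, the result follows from (6), (7), and Slutsky's lemma. ∎
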